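# The Blessing of Massive Scale Stops at Dimension Two: Spatial Graphical Model Estimation with a Total Edge Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study neighborhood regression for a spatial Gaussian graphical model on $d$ vertices, with a budget on the number of edges of the estimated graph. If the budget counts directed coefficients, the problem is separable, and Fang, Liu and Wang showed that a Lagrangian solution is nearly optimal for large $d$. Counting edges couples the regressions, and we show that the answer then depends on the dimension $D$ of the ambient space. The per-vertex duality gap is $O(d^{-1/D})$, which is sharp for $D=2,3$. In the plane, with $n$ samples from any well-conditioned Gaussian distribution, Lagrangian solutions are nearly optimal for all budgets simultaneously when $n=o((\log d)^{3/2})$, and this threshold has the exact order. In three dimensions no scale suffices. For a stationary, correctly specified model and every $n$ above a constant, the whole $\ell_0$-penalized path consists of nearly empty and nearly full graphs.

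**Keywords:** graphical models, $\ell_0$-constraint, duality gap, nonseparable optimization, Imry–Ma phenomenon

## 1 Introduction

Let $\mathbb X\in\mathbb R^{n\times d}$ have independent rows with distribution $N(0,\Sigma)$. Each variable $j\in V=[d]$ has a known location $z_j\in\mathbb R^D$, and we wish to select an undirected graph from a set $H$ of candidate edges. We call $H$ *spatial* if $\|z_j-z_k\|_\infty\le1$ for every $\{j,k\}\in H$, and every closed axis-parallel unit cube contains at most $m$ locations, counted with multiplicity.

For $E\subset H$, let $E(j)$ be the set of neighbors of $j$ in $E$. The best graph with at most $K$ edges solves

$$
\min_{E\subset H}\ \mathcal L(E)=\sum_{j=1}^d\mathcal L_j(E)\ \text{ subject to }|E|\le K,\qquad 
\mathcal L_j(E)=\min_\beta\frac1n\|\mathbb X_j-\mathbb X_{E(j)}\beta\|_2^2. \tag{1.1}
$$

We ask when the constraint can be replaced by a penalty $\lambda|E|$.

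### 1.1 Motivating Applications

Fang, Liu and Wang (2015) proposed total cardinality constraints for sensor networks, where $D=2$, and for brain networks, where $D=3$. They use the loss in (1.1), but charge separately for the coefficient of $k$ in regression $j$ and that of $j$ in regression $k$. The regressions then interact only through the budget. Their Theorem 4.1 gives a feasible penalized solution whose per-vertex excess loss is $O(1/d)$, which they call the blessing of massive scale. The geometry plays no part in this bound, so both applications receive the same guarantee.

An undirected edge is a single decision shared by two regressions. It is treated that way in the paired group lasso (Friedman et al., 2010) and in $\ell_0$ pseudo-likelihood methods (Behdin et al., 2023). Problem (1.1) does the same, and so it tests whether the blessing comes from scale or from separability. We find that the two applications behave differently.

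### 1.2 Main Contributions

Our first result is that the per-vertex duality gap of (1.1) is $O(d^{-1/D})$ when the vertex losses are bounded (Theorem 2.2). Without separability, however, a small gap does not imply that any penalized solution is close to optimal.

Our second result is that in the plane, sampling noise makes the penalized solutions close to optimal (Theorem 3.1). Their largest per-vertex excess loss over all budgets has expectation

$$
O\Big(\big\{n/(\log d)^{3/2}\big\}^{1/4}\Big).
$$

The only assumption on $\Sigma$ is that its eigenvalues are bounded above and below. It need not be stationary, Markov or of short range.

Our third result is the converse (Theorem 3.2). For a natural Markov field on the triangular lattice, the excess loss stays above a positive constant once $n\ge C(\log d)^{3/2}$. For the same field on the face-centered cubic lattice, it does so once $n\ge C$, however large $d$ is.

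| Budget | Worst-case gap per vertex | Penalized solutions nearly optimal for all well-conditioned models? |
|---|---|---|
| Directed coefficients (Fang et al.) | $O(d^{-1})$ | Yes |
| Edges, $D=2$ | $\Theta(d^{-1/2})$ | Yes if $n\ll(\log d)^{3/2}$; no if $n\ge C(\log d)^{3/2}$ |
| Edges, $D=3$ | $\Theta(d^{-1/3})$ | No, for every $n\ge C$ |

### 1.3 Relationship with Existing Literature

Duality gap bounds based on the Shapley–Folkman lemma (Starr, 1969; Aubin and Ekeland, 1976; Udell and Boyd, 2016; Dey and Xu, 2026) concern sums of separate blocks. Le and Weber (2026) apply the lemma to graphs after cutting them into small components. Such a cut approximates optimal values, but it does not control the minimizers of the original Lagrangian. Nikolova (2016) describes the deterministic relation between $\ell_0$-penalized and $\ell_0$-constrained least squares, in which sparsity levels can be skipped. We are not aware of earlier results on how much is skipped for random spatial data.

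The mechanism behind our results comes from statistical physics. Imry and Ma (1975) predicted that disorder destroys first-order phase transitions in two dimensions, and Aizenman and Wehr (1990) proved it. For general systems with independent Gaussian fields in a box of side $N$, Dario et al. (2024) obtained the rate $(\log\log N)^{-1/4}$. Ding and Wirth (2023) found the exact length scale for the random field Ising model, using the exponent $3/4$ of Leighton and Shor (1989). Our planar proof borrows their multiscale curve. We plant a perturbation along the curve instead of fitting the curve to the data, which allows dependent data and requires no monotonicity.

Order in the three-dimensional random field Ising model was proved by Imbrie (1985), Bricmont and Kupiainen (1988), and Ding and Zhuang (2024). That model has independent symmetric fields and ferromagnetic interactions. Problem (1.1) has dependent asymmetric disorder and interactions of either sign, so we give a separate multiscale proof. It combines their renormalization viewpoint with sparse islands of errors, as in Gács (2001), and with reparametrization of energies, as in Wainwright et al. (2005).

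**Notations.** We write $v_j=\|\mathbb X_j\|_2^2/n$, so that $0\le\mathcal L_j\le v_j$. Following Fang et al., let $C_g=\max_j\{\mathcal L_j(\emptyset)-\mathcal L_j(H)\}$. For $A\subset V$, the set $\partial A$ consists of the vertices outside $A$ with an $H$-neighbor in $A$, and $f(A)=\sum_{j\in A}f_j$. Distances use the sup norm. Constants $C,c>0$ may change from line to line and never depend on $n$, $d$ or $K$.

**Paper Organization.** Section 2 bounds the duality gap. Section 3 proves the two main theorems from lemmas established in the appendices. Section 4 concludes.

## 2 The Dual Problem

### 2.1 Lagrangian Solutions

Let $K\in\{0,\dots,|H|\}$ and let $\widetilde E_K$ solve (1.1). Define

$$
\mathcal P_\lambda(E)=\mathcal L(E)+\lambda|E|,\qquad \mathcal Q(\lambda)=\min_{E\subset H}\mathcal P_\lambda(E).
$$

A *penalized solution* is a minimizer of $\mathcal P_\lambda$ for some $\lambda\ge0$. Let $\widehat\lambda$ maximize $\mathcal Q(\lambda)-\lambda K$ over $\lambda\ge0$. A *dual solution* is a minimizer of $\mathcal P_{\widehat\lambda}$ with at most $K$ edges. We study

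$$
\mathrm{Gap}_K=\frac{\mathcal L(\widetilde E_K)-\mathcal Q(\widehat\lambda)+\widehat\lambda K}{d},\qquad 
\mathrm{Exc}_K=\max_{\text{dual solutions }\widehat E}\frac{\mathcal L(\widehat E)-\mathcal L(\widetilde E_K)}d .
$$

The right and left derivatives of $\mathcal Q$ are the smallest and largest sizes of a minimizer. Hence a dual solution $E^-$ exists. If $\widehat\lambda=0$, both quantities above vanish. Otherwise $\mathcal P_{\widehat\lambda}$ also has a minimizer $E^+$ with $|E^+|\ge K$, and $\mathcal P_{\widehat\lambda}(E^+)\le\mathcal P_{\widehat\lambda}(\widetilde E_K)$ gives $\mathcal L(E^+)\le\mathcal L(\widetilde E_K)$. Therefore

$$
\max_K\mathrm{Exc}_K\le J:=\frac1d\max\{\mathcal L(E)-\mathcal L(E'):\ E,E'\text{ minimize the same }\mathcal P_\lambda\}. \tag{2.1}
$$

### 2.2 Diminishing Duality Gap

Two graphs can be spliced along a surface to meet any intermediate budget.

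**Lemma 2.1.** Let $D\ge2$, $\lambda\ge0$ and $|E^-|\le K\le|E^+|$. There is $E\subset H$ with $|E|=K$ and

$$
\mathcal P_\lambda(E)\le\mathcal P_\lambda(E^-)+\mathcal P_\lambda(E^+)-\mathcal Q(\lambda)+C\,C_g\,d^{1-1/D},
$$

where $C$ depends only on $m$ and $D$.

*Proof.* We first order the vertices by a standard separator argument. On each axis, take the interval between the $\lceil d/4D\rceil$-th smallest and largest coordinates. The resulting box contains at least $d/2$ locations, so one of its sides has length at least $(d/2m)^{1/D}-1$. Unless $d$ is bounded, some unit slab across that side contains at most $Cd^{1-1/D}$ locations. Its removal leaves two nonadjacent parts, each of size at most $(1-1/4D)d$. List the two parts recursively, and then the slab. Summing a geometric series shows that every initial segment $A$ has $|\partial A|\le Cd^{1-1/D}$.

Order the edges by their earlier endpoint. Let $E_t$ agree with $E^+$ on the first $t$ edges and with $E^-$ on the rest, and let $E_t'$ be the opposite hybrid. The two hybrids have the same total number of edges as $E^+$ and $E^-$. They also have the same total loss at every vertex whose edges all lie on one side of $t$. There are at most $1+Cd^{1-1/D}$ other vertices. Thus

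$$
\mathcal P_\lambda(E_t)+\mathcal P_\lambda(E_t')\le\mathcal P_\lambda(E^-)+\mathcal P_\lambda(E^+)+C\,C_g\,d^{1-1/D}.
$$

Now $\mathcal P_\lambda(E_t')\ge\mathcal Q(\lambda)$, and $|E_t|=K$ for some $t$. □

**Theorem 2.2.** For every data matrix, every spatial $H$ in dimension $D\ge2$, and every $K$,

$$
\mathrm{Gap}_K\le C\,C_g\,d^{-1/D}.
$$

*Proof.* If $\widehat\lambda>0$, apply Lemma 2.1 to the minimizers $E^\pm$ of $\mathcal P_{\widehat\lambda}$. □

### 2.3 The Imry–Ma Phenomenon

This subsection is heuristic. The spliced graph pays for its interface, so it need not be a penalized solution. If every graph of intermediate size has a costly interface, the penalized path jumps over all of them.

Sampling noise works against such a jump. Switching between a sparse and a dense graph inside a cube of side $\ell$ costs about $\ell^{D-1}$ at the surface. The loss inside fluctuates by about $(\ell^D/n)^{1/2}$. For $D=3$ the surface term dominates. For $D=2$ the ratio is $n^{-1/2}$ at every scale, and an interface that bends at all scales gains a further factor $(\log d)^{3/4}$. This suggests the threshold $n\asymp(\log d)^{3/2}$.

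## 3 Theoretical Properties of the Dual Solution

### 3.1 The Blessing in the Plane

**Theorem 3.1.** Let $H$ be spatial with $D=2$, and let the eigenvalues of $\Sigma$ lie in $[\sigma^2/\kappa,\sigma^2]$. For all $n\ge1$ and $d\ge2$,

$$
\mathbb E\max_K\mathrm{Exc}_K\le\mathbb EJ\le C\sigma^2\Big(\frac{n}{(\log d)^{3/2}}\Big)^{1/4},
$$

where $C$ depends only on $m$ and $\kappa$.

*Proof.* By scaling, take $\sigma=1$. Since $\mathbb EJ\le1$, we may assume that $k=\lfloor(\log_{16}d)/6\rfloor\ge1$. Put $\ell=16^{2k-1}\le d^{1/3}$. For weights $w\in[1/2,3/2]^d$, define

$$
\mathcal Q(w,\lambda)=\min_{E\subset H}\Big\{\sum_jw_j\mathcal L_j(E)+\lambda|E|\Big\},\qquad \overline{\mathcal Q}(w,\lambda)=\mathbb E\,\mathcal Q(w,\lambda).
$$

Fix $t\in(0,1]$. Lemma A.1 provides a random vector $h\in[-1/2,1/2]^d$ and a random set $A\subset V$, independent of the data, with three properties.

- **(a)** We have $h=\sum_i\tau_is_i\mathbf 1_{T_i}$ with disjoint sets $T_i$, amplitudes $s_i>0$, and $s_i|T_i|^{1/2}\le t\sqrt m$. Given the earlier terms and $(T_i,s_i)$, the sign $\tau_i$ is uniform on $\{\pm1\}$.
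- **(b)** We have $h\ge0$ on $A$ and $h\le0$ off $A$.
- **(c)** The mean $\mathbb E|h_j|$ has the same value $\eta\ge tk^{3/4}/(32\ell)$ for all $j$, and $\mathbb P(j\in\partial A)\le C/\ell$.

First, a jump makes $\mathcal Q$ sensitive to the perturbation $|h|$. Let $\lambda,E,E'$ attain the maximum in (2.1). Testing $E'$ with weights $1+|h|$ and $E$ with weights $1-|h|$ gives

$$
\mathcal Q(1+|h|,\lambda)+\mathcal Q(1-|h|,\lambda)\le2\mathcal Q(1,\lambda)-\sum_j|h_j|\{\mathcal L_j(E)-\mathcal L_j(E')\}. \tag{3.1}
$$

Next, we replace $|h|$ by $h$. Take minimizers for the weights $1+|h|$ and $1-|h|$, and exchange their decisions on all edges that do not touch $A$. The total number of edges is unchanged. By (b), using the two hybrids with weights $1+h$ and $1-h$ preserves the total weighted loss at every vertex outside $\partial A$. Hence

$$
\mathcal Q(1+h,\lambda)+\mathcal Q(1-h,\lambda)\le\mathcal Q(1+|h|,\lambda)+\mathcal Q(1-|h|,\lambda)+2v(\partial A). \tag{3.2}
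$$

Combine (3.1) and (3.2), and average over $(h,A)$ with the data fixed:

$$
\eta dJ\le\mathbb E_h\{2\mathcal Q(1,\lambda)-\mathcal Q(1+h,\lambda)-\mathcal Q(1-h,\lambda)\}+2\,\mathbb E_hv(\partial A). \tag{3.3}
$$

Finally, the signed perturbation has little effect on average. Add the terms of $h$ one at a time. By (a) and Lemma A.2, term $i$ changes the conditional mean of $\overline{\mathcal Q}$ by at most $C\sqrt n\,s_i^2|T_i|^{3/2}\le Ct\sqrt n\,s_i|T_i|$. Since $\mathbb E\sum_is_i|T_i|=\eta d$, for every $\lambda\geq 0$ we have

$$
\overline{\mathcal Q}(1,\lambda)-\mathbb E_h\overline{\mathcal Q}(1\pm h,\lambda)\le Ct\sqrt n\,\eta d .
$$

The multiplier in (3.3) depends on the data. Lemma A.3 handles this, since it gives $\mathbb E\sup_\lambda|\mathcal Q(w,\lambda)-\overline{\mathcal Q}(w,\lambda)|\le Cd^{2/3}\le Cd/\ell$ for each $w$. Taking expectations in (3.3) and using (c), we obtain

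$$
\mathbb EJ\le Ct\sqrt n+\frac{C}{\eta\ell}\le Ct\sqrt n+\frac C{tk^{3/4}}.
$$

The choice $t=n^{-1/4}k^{-3/8}$ completes the proof. □

The same bound controls the unused budget. If $\widehat\lambda>0$, every dual solution satisfies $K-|\widehat E|\le|E^+|-|\widehat E|\le dJ/\widehat\lambda$.

### 3.2 Failure Beyond the Threshold and in Three Dimensions

Let $D\in\{2,3\}$, let $N\ge8$ be a power of two, and let $V=(\mathbb Z/N\mathbb Z)^D$, so that $d=N^D$. Let $u_1,\dots,u_D$ be the unit vectors and $u_0=0$. Join two vertices in $H$ when they differ by $u_a-u_b$ for some $a\ne b$. This gives the triangular lattice for $D=2$ and the face-centered cubic lattice for $D=3$. The degree is $\Delta=D(D+1)$. The locations $z_x=(\min\{x_i,N-x_i\})_{i\le D}$ show that $H$ is spatial with $m=4^D$.

With $\mathbf A$ the adjacency matrix of $H$, take

$$
\Sigma^{-1}=\mathbf I+\theta\mathbf A, \tag{3.4}
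$$

where $\theta\in(0,1/36]$ is the absolute constant of Lemma B.1. This is a stationary Gaussian graphical model on $H$ with condition number at most 2.

**Theorem 3.2.** For each $\epsilon\in(0,1/4]$ there are constants $C_\epsilon,c_\epsilon>0$ with the following property. In model (3.4), suppose that

$$
D=2\ \text{ and }\ n\ge C_\epsilon(\log d)^{3/2},\qquad\text{or}\qquad D=3\ \text{ and }\ n\ge C_\epsilon .
$$

Let $K=|H|/2$. With probability tending to one as $N\to\infty$, uniformly in such $n$:

(i) No penalized solution, for any $\lambda\ge0$, satisfies $\epsilon|H|\le|E|\le(1-\epsilon)|H|$.

(ii) Every penalized solution with $|E|\le K$ has $\mathcal L(E)-\mathcal L(\widetilde E_K)\ge\theta^2d/4$.

(iii) If also $n\ge C_\epsilon\log d$, then $c_\epsilon d^{-1/D}\le\mathrm{Gap}_K\le Cd^{-1/D}$.

*Proof.* Call $E$ *intermediate* if $\epsilon|H|\le|E|\le(1-\epsilon)|H|$. The appendices show that, with probability tending to one, there are $\lambda\ge\theta^2/2$, a number $Z$, and graphs with $|E^-|<\epsilon|H|$ and $|E^+|>(1-\epsilon)|H|$, such that

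$$
\mathcal P_\lambda(E^\pm)\le Z+\omega,\qquad\mathcal Q(\lambda)\ge Z-\omega,\qquad\mathcal P_\lambda(E)\ge Z+2\omega\ \text{ for all intermediate }E. \tag{3.5}
$$

Lemma B.4 gives this with $\omega=c_\epsilon N^{D-1}$ when $D=2$, or when $D=3$ and $n\ge C_\epsilon\log d$. Lemma C.1 gives it with $\omega=N^{27/16}$ when $D=3$ and $n\ge C_\epsilon$. In both cases $\omega=o(d)$.

By (3.5), an intermediate graph is strictly worse than $E^-$ at every multiplier $\lambda'\ge\lambda$, and strictly worse than $E^+$ at every $\lambda'\le\lambda$. This proves (i).

A feasible penalized solution therefore has fewer than $|H|/4$ edges, so its loss is at least $Z-\omega-\lambda|H|/4$. With probability tending to one, $C_g\le\max_jv_j\le C\log d$. Lemma 2.1 then gives $\mathcal L(\widetilde E_K)\le Z-\lambda|H|/2+o(d)$. Since $|H|\ge3d$, this proves (ii).

For (iii), a feasible graph is either intermediate or has fewer than $|H|/4$ edges. In both cases its loss is at least $Z+2\omega-\lambda K$ for large $N$. Now take the mixture of $E^-$ and $E^+$ whose mean size is $K$. Its mean loss is at most $Z+\omega-\lambda K$, and it bounds $\mathcal Q(\lambda')-\lambda'K$ from above for every $\lambda'$. Hence $\mathrm{Gap}_K\ge\omega/d$. The upper bound is Theorem 2.2, because $\max_jv_j\le2$ with probability tending to one when $n\ge C_\epsilon\log d$. □

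A spatial graph in $\mathbb R^3$ is also spatial in every higher dimension, so the failure in (i) and (ii) occurs for all $D\ge3$.

## 4 Conclusion

For a budget on undirected edges, a vanishing duality gap and a nearly optimal dual solution are different properties. The first holds in every dimension. The second holds in the plane up to sample sizes of order $(\log d)^{3/2}$, and can fail in three dimensions at a fixed sample size. When it fails, splicing two penalized solutions as in Lemma 2.1 restores a per-vertex excess loss of $O(C_gd^{-1/D})$.

These results have some limits. The exponent $1/4$ in Theorem 3.1 is not claimed to be optimal, and the constant $C_\epsilon$ from Appendix C is very large. The counterexample uses a budget smaller than the true number of edges. We study exact minimizers and make no claim about the cost of computing them. Whether the same threshold holds for the log-determinant likelihood remains open.

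## Appendix

## A Lemmas for Proving Theorem 3.1

We use the assumptions of Theorem 3.1 with $\sigma=1$, and write $\Theta=\Sigma^{-1}$.

**Lemma A.1.** For $k\ge1$, $t\in(0,1]$ and $\ell=16^{2k-1}$, there is a pair $(h,A)$ with properties (a)–(c).

*Proof.* Round each location down to $\mathbb Z^2$. Each lattice point receives at most $m$ vertices, and adjacent vertices remain within distance one. It suffices to construct $(h,A)$ on $\mathbb Z^2$.

Put $a=k^{-1/2}$ and $\ell_i=16^{2k-i}$ for $1\le i\le k$, so that $a\ell_i\ge16$. The intervals of level $i$ are $I=[u\ell_i,(u+1)\ell_i)$ for $u\in\mathbb Z$. Give them independent uniform signs $\tau_I$, and let $\phi_I(x)=\mathrm{dist}(x,I^c)$. Define

$$
f_0=0,\qquad f_i=f_{i-1}+a\sum_{I\text{ of level }i}\tau_I\phi_I,\qquad f=f_k .
$$

To an interval $I$ of level $i$ attach the amplitude $s_I=t/(\sqrt a\,\ell_i)\le1/16$ and the set

$$
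T_I=\{(x,y)\in\mathbb Z^2:\ \phi_I(x)\ge\ell_i/4,\ |y-f_{i-1}(x)|\le a\ell_i/8\}.
$$

This set depends only on signs of earlier levels. It has between $a\ell_i^2/16$ and $a\ell_i^2$ points, and lies in the strip $|y|<\ell$. Since $|f-f_i|\le a\ell_i/30$, every $(x,y)\in T_I$ satisfies

$$
a\ell_i/16<\tau_I\{f(x)-y\}<a\ell_i .
$$

Thus the sets $T_I$ are pairwise disjoint. Those with positive sign lie below the graph of $f$, and those with negative sign lie above it.

In the strip $-\ell\le y<\ell$, let $h=\sum_I\tau_Is_I\mathbf 1_{T_I}$ and $A=\{y<f(x)\}$. Fill the plane with independent copies of this strip, and translate by a uniform element of $\{0,\dots,2\ell-1\}^2$. The result is stationary. Only finitely many of the sets can contain a vertex, and listing them by level gives (a). Property (b) is immediate.

Each level contributes at least $s_I(a\ell_i^2/16)/(2\ell\ell_i)=t\sqrt a/(32\ell)$ to $\mathbb E|h_j|$. Summing over the $k$ levels gives the bound on $\eta$.

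In column $x$ of one strip, the number of points within distance one of both $A$ and its complement is at most $C\{1+|f(x+1)-f(x)|+|f(x)-f(x-1)|\}$. Each increment of $f$ is a sum of $k$ independent terms $\pm a$, so its second moment is one. Hence $\mathbb P(j\in\partial A)\le C/\ell$. □

**Lemma A.2.** Let $w\in[1/2,3/2]^d$ equal one on $T$, and put $\varphi(s)=\overline{\mathcal Q}(w+s\mathbf 1_T,\lambda)$. Then $|\varphi''(s)|\le C\sqrt{n}\,|T|^{3/2}$ for $|s|<1/2$.

*Proof.* Let $\mathbb Y_s$ be obtained by multiplying column $j$ of $\mathbb X$ by $(w+s\mathbf 1_T)_j^{1/2}$. Rescaling a regressor does not change a residual. Hence the weighted problem for $\mathbb X$ is exactly the unweighted problem for $\mathbb Y_s$. It follows that $\varphi$ is the integral of a fixed function of quadratic growth against the Gaussian density of $\mathbb Y_s$, and so it is smooth.

For a data matrix $\mathbb Y$, let $g(\mathbb Y)$ be the total loss on $T$ of its penalized solution at $\lambda$, with ties broken in a fixed order. Then $g(\mathbb Y_s)/(1+s)$ is a supergradient of the concave function $s\mapsto\mathcal Q(w+s\mathbf 1_T,\lambda)$. Therefore

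$$
\varphi'(s)=\frac{\psi(s)}{1+s},\qquad\psi(s)=\mathbb Eg(\mathbb Y_s).
$$

Differentiating the density of $\mathbb Y_s$ gives

$$
\psi'(s)=\frac{\mathbb E\{g(\mathbb Y_s)S\}}{2(1+s)},\qquad S=\sum_{j\in T}\{\mathbb X_j^\top(\mathbb X\Theta)_j-n\}.
$$

The variance formula for Gaussian quadratic forms yields

$$
\mathbb ES^2=n\{|T|+\mathrm{tr}(\Theta_{TT}\Sigma_{TT})\}\le(1+\kappa)n|T|.
$$

Also $0\le g(\mathbb Y_s)\le\frac32v(T)$ and $\mathbb Ev_j^2\le3$. By Cauchy–Schwarz, $|\psi|\le C|T|$ and $|\psi'|\le C\sqrt n|T|^{3/2}$. □

**Lemma A.3.** For each $w\in[1/2,3/2]^d$, we have $\mathbb E\sup_{\lambda\ge0}|\mathcal Q(w,\lambda)-\overline{\mathcal Q}(w,\lambda)|\le Cd^{2/3}$.

*Proof.* We use the spectral gap of the Gaussian Gibbs sampler (Amit, 1996):

$$
\mathrm{Var}\,F\le\kappa\sum_j\mathbb E\,\mathrm{Var}(F\mid\mathbb X_{-j}).
$$

To verify it, let $P_j$ be the conditional expectation given $\mathbb X_{-j}$, restricted to linear functions. Then $I-P_j$ projects onto the span of the entries of $(\mathbb X\Theta)_j$. So $\sum_j(I-P_j)$ has the eigenvalues of the correlation matrix associated with $\Theta$, which are at least $1/\kappa$. On the Wiener chaos of order $r\geq1$, the conditional expectation acts as $P_j^{\otimes r}\preceq P_j\otimes I^{\otimes(r-1)}$. The same lower bound therefore holds on every nonconstant chaos.

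Setting the weights of $j$ and its neighbors to zero makes $\mathcal Q$ a function of $\mathbb X_{-j}$. It changes $\mathcal Q$ by at most $\frac32v(\{j\}\cup H(j))$. Hence $\mathrm{Var}\,\mathcal Q(w,\lambda)\le Cd$ for all $\lambda\in[0,\infty]$.

Both $\mathcal Q$ and $\overline{\mathcal Q}$ are nondecreasing and continuous in $\lambda\in[0,\infty]$, and $0\le\overline{\mathcal Q}\le3d/2$. Choose $q+1$ points, including $0$ and $\infty$, such that $\overline{\mathcal Q}$ increases by at most $3d/(2q)$ between consecutive points. By monotonicity, the expected supremum is at most $3d/(2q)+\{C(q+1)d\}^{1/2}$. Take $q=\lceil d^{1/3}\rceil$. □

## B Lemmas for Proving Theorem 3.2

We now work in model (3.4), with distances measured on the torus. For $S\subset H(j)$, let $\sigma^2(S)=\mathrm{Var}(X_j\mid X_S)$.

**Lemma B.1.** There is an absolute constant $\theta\in(0,1/36]$ such that, with $\gamma=\theta^3/8$, the following holds for some $\lambda_0\in[\theta^2,1]$. The quantity $\sigma^2(S)+\lambda_0|S|/2$ takes the same value at $S=\emptyset$ and $S=H(j)$, and exceeds that value by at least $4\gamma$ for every other $S$.

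*Proof.* Permutations of $\{0,\dots,D\}$ induce automorphisms of $H$ that act transitively on the steps $u_a-u_b$. Thus $\Sigma_{jk}$ has a common value $\varrho=-\theta+O(\theta^2)$ on edges. Uniformly in $N$, we have $\Sigma=\mathbf I-\theta\mathbf A+O(\theta^2)$ in operator norm. The explained variance is therefore

$$
g(S)=\sigma^2(\emptyset)-\sigma^2(S)=\varrho^2\mathbf 1^\top\Sigma_{SS}^{-1}\mathbf 1=\varrho^2\{|S|+\theta\mathbf 1^\top\mathbf A_{SS}\mathbf 1+O(\theta^2)\}.
$$

Two distinct steps $u_a-u_b$ and $u_{a'}-u_{b'}$ are adjacent exactly when $a=a'$ or $b=b'$. So the graph induced on $H(j)$ is connected and $2(D-1)$-regular. If $\mathrm{cut}(S)$ counts its edges leaving $S$, then $\mathbf 1^\top\mathbf A_{SS}\mathbf 1=2(D-1)|S|-\mathrm{cut}(S)$. Setting $\lambda_0=2g(H(j))/\Delta$ gives

$$
\lambda_0|S|/2-g(S)=\varrho^2\{\theta\,\mathrm{cut}(S)+O(\theta^2)\}.
$$

The left side is zero for $S=\emptyset$ and $S=H(j)$. For other $S$ we have $\mathrm{cut}(S)\ge1$. Taking $\theta$ small proves the claim. □

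When $E(j)=S$ and $n>\Delta$, the variable $n\mathcal L_j(E)/\sigma^2(S)$ is chi-squared with $n-|S|$ degrees of freedom. Hence

$$
\mathbb P\Big(\max_E|\mathcal L_j(E)-\sigma^2(E(j))|>u\Big)\le Ce^{-cnu^2},\qquad0<u\le1. \tag{B.1}
$$

The next lemma substitutes for independence between columns.

**Lemma B.2.** (i) Nonnegative functions $f_i$ of disjoint sets of columns satisfy $\mathbb E\prod_if_i\le\prod_i(\mathbb Ef_i^2)^{1/2}$.

(ii) Suppose that each $Y_j$ depends only on columns within distance $R\ge1$ of $j$, and that $\mathbb Ee^{tY_j}\le e^{\nu t^2}$ for all real $t$. Then $\mathbb E\exp(\sum_ja_jY_j)\le\exp(CR^D\nu\|a\|_2^2)$.

*Proof.* The Gaussian Hölder inequality of Chen, Dafnis and Paouris (2015) gives $\mathbb E\prod f_i\le\prod\|f_i\|_p$ whenever the joint covariance of the blocks is at most $p$ times its block diagonal part. Here $\frac34\mathbf I\preceq\Sigma\preceq\frac32\mathbf I$, so $p=2$ is allowed.

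For (ii), color the vertices with $q\le(4R+1)^D$ colors so that vertices of equal color are more than $2R$ apart. Hölder's inequality across colors, followed by (i), bounds the expectation by $\prod_j(\mathbb Ee^{2qa_jY_j})^{1/(2q)}\le e^{2q\nu\|a\|_2^2}$. □

A *flow* is a function with $F_{jk}=-F_{kj}$ on the edges of $H$. Its divergence is $\mathrm{div}F(j)=\sum_kF_{jk}$. We write $\bar q_B$ for the average of $q$ over $B$.

**Lemma B.3.** For a function $q$ on a dyadic cube $B$, there is a flow on the axis-parallel edges inside $B$ with $\mathrm{div}F=q-\bar q_B$ and

$$
|F_{jk}|\le\sum_{B'}2\,\mathrm{side}(B')\max_{B''\text{ child of }B'}|\bar q_{B''}|,
$$

where the sum is over dyadic cubes $B'\subset B$ containing $j$ and $k$.

*Proof.* In each $B'$, start from the function that equals $\bar q_{B''}$ on each child $B''$. Average it along lines in the first coordinate direction, then in the second, and so on, ending with the constant $\bar q_{B'}$. The change in each step is the divergence of a flow along those lines, given by partial sums. These sums obey the stated bound, and different directions use different edges. Summing over $B'$ telescopes. □

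We also use the standard isoperimetric bound on the torus. For some $\iota_\epsilon\in(0,1]$,

$$
\min\{|A|,|V\setminus A|\}\ge\epsilon d/2\quad\Longrightarrow\quad|\partial A|\ge\iota_\epsilon N^{D-1}. \tag{B.2}
$$

Indeed, join all pairs of vertices by paths that correct one coordinate at a time. Each vertex lies on at most $CN^{D+1}$ of these paths, and each path from $A$ to its complement meets $\partial A$.

**Lemma B.4.** Suppose that $D=2$ and $n\ge C_\epsilon(\log d)^{3/2}$, or that $D=3$ and $n\ge C_\epsilon\log d$. Then (3.5) holds with $\omega=\delta N^{D-1}$, where $\delta=\gamma\iota_\epsilon/3$, with probability tending to one.

*Proof.* Let $\zeta_j$ be $\mathcal L_j(H)-\mathcal L_j(\emptyset)+\lambda_0\Delta/2$, clipped to $[-\gamma,\gamma]$. Let $\mu$ be its mean, which does not depend on $j$. Put $\xi_j=\zeta_j-\mu$ and $\lambda=\lambda_0-2\mu/\Delta$. By (B.1), $|\mu|\le Cn^{-1/2}$, so $\lambda\ge\theta^2/2$. By (B.1) and Lemma B.2, each sum $\sum_ja_j\xi_j$ is sub-Gaussian with variance proxy $C\|a\|_2^2/n$. We claim that, with probability tending to one,

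$$
|\xi(A)|\le\delta(|\partial A|+N^{D-1})\quad\text{for all }A\subset V. \tag{B.3}
$$

For $D=2$, identify $V$ with a square in $\mathbb Z^2$, and let $\mathrm{per}(A)\le4(|\partial A|+N)$ be the size of the edge boundary of $A$ in $\mathbb Z^2$. For independent standard normal variables $g_j$,

$$
\mathbb E\max_{A\ne\emptyset}\frac{|g(A)|}{\mathrm{per}(A)}\le C(\log N)^{3/4}.
$$

This is the lattice animal bound of Ding and Wirth (2023), which goes back to Leighton and Shor (1989). They state it for connected sets, and the general case follows by summing over components.

Talagrand's comparison theorem (see Vershynin, 2018, Section 8.6) says that, for a vector with variance proxy $\nu$ and an index set $T$, the supremum of $|\langle a,\xi\rangle|$ over $a\in T$ is at most $C\sqrt\nu\{\mathbb E\sup_T|\langle a,g\rangle|+u\sup_T\|a\|_2\}$, with probability at least $1-2e^{-u^2}$. The vectors $\mathbf 1_A/\mathrm{per}(A)$ have norm at most one. Taking $u=(\log N)^{3/4}$ proves (B.3).

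For $D=3$, a union bound gives $|\bar\xi_B|\le C(\log d/n)^{1/2}\mathrm{side}(B)^{-3/2}$ for all dyadic cubes $B$. Lemma B.3 then writes $\xi-\bar\xi_V=\mathrm{div}F$ with $|F|\le C(\log d/n)^{1/2}$. Summing over $A$ proves (B.3).

By (B.1), we may also assume that all vertex losses are within $\gamma/2$ of their population values, so no clipping occurs. For a graph $E$, let $A^+$, $A^-$ and $A^0$ be the sets of vertices with full, zero and other degree. Then $\partial A^+\subset A^0$. With $Z=\mathcal L(\emptyset)$, Lemma B.1 and (B.3) give

$$
\mathcal P_\lambda(E)-Z\ge\xi(A^+)+2\gamma|A^0|\ge\gamma|A^0|-\omega .
$$

If $E$ is intermediate, then either $|A^0|\ge\epsilon d/2$ or both $|A^\pm|\ge\epsilon d/2$. By (B.2), in both cases $\gamma|A^0|\ge3\omega$ for large $N$. Finally, $\mathcal P_\lambda(H)-Z=\xi(V)\le\omega$. Thus (3.5) holds with $E^-=\emptyset$ and $E^+=H$. □

## C Bounded Sample Size in Three Dimensions

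For fixed $n$, some regions of every fixed size have atypical data when $N$ is large, so a uniform bound such as (B.3) is no longer available. We enclose these regions in larger cells that behave like single typical vertices.

**Lemma C.1.** If $D=3$ and $n\ge C_\epsilon$, then (3.5) holds with $\omega=N^{27/16}$, with probability tending to one.

*Proof.* Given $\lambda$ and a flow $F$, define

$$
e_j(E)=\mathcal L_j(E)+\sum_{k\in E(j)}(\lambda/2-F_{jk}).
$$

By antisymmetry, $\sum_je_j=\mathcal P_\lambda$ for every flow.

A *cell* is a connected proper subset $U\subset V$. A graph $E$ has type $+$ at $U$ if it contains all edges of $H$ leaving $U$, and type $-$ if it contains none of them. Otherwise it is *mixed* at $U$. Two adjacent unmixed cells have the same type. Let $e_U^+,e_U^-,e_U^0$ be the minima of $e_U=\sum_{j\in U}e_j$ in these three cases. Define the *charge* $q_U=e_U^+-e_U^-$ and the *stiffness* $s_U=e_U^0-e_U^-$. Since $\Delta=12$, the definitions give two rules.

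- Adding a flow $F'$ subtracts exactly $\sum_{j\in U}\mathrm{div}F'(j)$ from $q_U$. It changes $s_U$ by at most $12|U|$ times the maximum of $|F'|$ on edges leaving $U$.
- Adding $t$ to $\lambda$ changes each of $q_U$ and $s_U$ by at most $6|U||t|$. For a singleton, it adds exactly $6t$ to $q_U$.

**The induction hypothesis.** Put $p=2000$, $M=8p$ and $R_{k+1}=R_k^p$. Here $R_0$ is a power of two, large enough in terms of $p,\gamma,\epsilon$ to absorb the constants below.

For each $k$ with $R_k\le\sqrt N$, we construct a deterministic multiplier $\lambda_k$, a random flow, and a random partition of $V$ into cells labeled good or bad. A vertex is bad if its cell is bad. The construction has four properties.

- **(I1)** The cell of $j$, its label, and the flow at $j$ depend only on columns within distance $R_k$ of $j$. The construction commutes with translations by multiples of $R_k$.
- **(I2)** Cells have diameter at most $R_k^{1/100}$. Also $|F|\le R_k$ and $|\lambda_k-\lambda_0|\le\sum_{i<k}R_i^{-1}$.
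- **(I3)** Good cells satisfy $|q_U|\le|U|R_k^{-5/4}$ and $s_U\ge\gamma_k:=(2+2^{-k})\gamma$.
- **(I4)** Each vertex is bad with probability at most $R_k^{-M}$. Its cell is not a singleton with probability at most $\sum_{i<k}R_i^{-1}$.

At level zero, use $\lambda_0$, the zero flow and singletons. Call $j$ good if all its losses are within $R_0^{-5/4}/2$ of their population values. Lemma B.1 and (B.1) give (I1)–(I4) for $n\ge C_\epsilon$. This is the only step that needs $n$ to be large.

Now write $R=R_k$ and $\ell_*=R^{p-1}$. A *block* is a dyadic cube of side $\ell_*$.

**Step 1: Balancing the good cells.** Keep the flow, cells and labels fixed. Put $q_j=q_U/|U|$ if $j$ lies in a good cell $U$, and $q_j=0$ otherwise.

The function $\lambda\mapsto\mathbb E\bar q_V$ is continuous, and its absolute value at $\lambda_k$ is at most $R^{-5/4}$. Each vertex is a good singleton with probability at least $3/4$, so this function has slope at least one. It therefore vanishes at some $\lambda_{k+1}$ within $R^{-5/4}$ of $\lambda_k$. We use this multiplier from now on.

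Now $|q_j|\le7R^{-5/4}$, and $q_j$ depends only on columns within distance $2R$. By (I1), $\mathbb E\bar q_B=0$ for every dyadic cube $B$ of side $\ell\ge R$. Lemma B.2(ii), applied to $q_j-\mathbb Eq_j$, shows that

$$
|\bar q_B|\le R^{3/8}\ell^{-3/2} \tag{C.1}
$$

except with probability $2\exp(-cR^{1/4})$. Call a block *regular* if (C.1) holds for all its dyadic subcubes of side at least $R$.

In every regular block, add the flow of Lemma B.3. Summing over dyadic $\ell$, its size is at most

$$
C\sum_{\ell\le R}\ell R^{-5/4}+C\sum_{\ell\ge R}R^{3/8}\ell^{-1/2}\le CR^{-1/8}.
$$

Cells have at most $CR^{3/100}$ vertices, so this step lowers each stiffness by at most $R^{-1/20}$. A good cell that meets only regular blocks now has

$$
|q_U|\le|U|R^{3/8}\ell_*^{-3/2}\le\tfrac12|U|R_{k+1}^{-5/4}. \tag{C.2}
$$

**Step 2: Enclosing the bad cells.** Link two bad vertices if their distance is at most $3\ell_*$. Call a component of this linkage *repairable* if both of the following hold:

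- It lies within distance $2R$ of some set of at most $M$ of its vertices.
- Every vertex $j$ within $3\ell_*$ of it lies in a regular block and has $v_j\le R$.

For a repairable component, start with these at most $M$ vertices as centers, and set $\rho=R^{17}$. While two centers are within $9\rho$, delete one of them and multiply $\rho$ by ten. Make all choices lexicographically in local coordinates. At the end, $\rho\le10^MR^{17}$, the centers are more than $9\rho$ apart, and the component lies within $\rho$ of them.

For each center $x$, let the *island* $I$ be the union of the cells meeting the cube of radius $2\rho$ about $x$. The islands are connected and disjoint, have diameter at most $R^{18}$, and cover the component.

We next bound the charge of an island. Each of $e_I^+$ and $e_I^-$ lies between

$$
\sum_{\text{good }U\subset I}\min(e_U^+,e_U^-)+\sum_{\text{bad }j\in I}\min_Ee_j(E)
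$$

and the same expression with maxima. There are at most $CMR^3$ bad vertices in $I$, and each of their energies has oscillation at most $CR$. Together with (C.2), this gives $|q_I|\le R^5$.

For each island, add the flow of Lemma B.3 for the function $q_I\mathbf 1_{\{x\}}$ in the block containing $x$. At distance $r$ from $x$, this flow has size at most $CR^5/(1+r)^2$. No old cell or island touches the flows of two different components.

The total flow is now at most $R^6$. Each island has $|q_I|\le|I|MR^5\ell_*^{-3}$, and the charge of an old good cell has changed by at most $|U|MR^5\ell_*^{-3}$. So islands, and old good cells that meet only regular blocks, satisfy the charge bound in (I3) at level $k+1$. Old good cells farther than $2R^3$ from all centers have stiffness at least

$$
\gamma':=\gamma_k-2R^{-1/20}.
$$

The new partition consists of the islands and the old cells outside them. Label the islands good. An old good cell stays good if it meets only regular blocks. All other cells are bad.

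**Step 3: Islands are stiff.** Fix an island $I$ with center $x$. In this step, "cell" means an old cell inside $I$. The *core* consists of the cells that come within $2R^3$ of the component. It lies within $\rho+3R^3$ of $x$ and has at most $CMR^9$ vertices, so its total energy has oscillation at most $R^{16}$. The other cells have stiffness at least $\gamma'$. The sum of their absolute charges, plus $|q_I|$, is at most $2|I|R_{k+1}^{-5/4}\le R^{-1}$.

Let $E$ be mixed at $I$. We show that

$$
e_I(E)\ge e_I^-+\gamma'-R^{-1}. \tag{C.3}
$$

Suppose first that $E$ is mixed at more than $R^{16}/\gamma+1$ cells outside the core. Compare $E$ with the graph that has type $-$ at every cell and is optimal inside each cell. The stiffness of the mixed cells exceeds the oscillation of the core by at least $\gamma'$, which gives (C.3).

Otherwise, consider the shells $S_r=\{j:\mathrm{dist}(j,x)=r\}$ for integers $\rho+3R^3<r\le2\rho$. Each cell meets at most $R^{1/100}+1$ shells. Since $\rho\ge R^{17}$, some shell $S_r$ meets no mixed cell. The shell is connected, so all cells meeting it have the same type $\tau\in\{+,-\}$.

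Let $\mathcal O$ be the family of cells lying entirely outside the cube of radius $r$. Each of them is joined to the cells meeting $S_r$ by a chain of adjacent cells in $\mathcal O$. If none of them were mixed, they would all have type $\tau$, and then $E$ would have type $\tau$ at $I$. Hence some cell in $\mathcal O$ is mixed.

Modify $E$ so that every cell of $\mathcal O$ has type $\tau$ and is optimal inside. This changes no edge touching another cell of $I$. The resulting graph $E'$ has type $\tau$ at $I$. Therefore

$$
e_I(E)\ge e_I(E')+\gamma'-\sum_{U\in\mathcal O}|q_U|\ge e_I^--|q_I|+\gamma'-\sum_{U\in\mathcal O}|q_U|,
$$

which gives (C.3). Since $\gamma'-R^{-1}\ge\gamma_{k+1}$, property (I3) holds at level $k+1$.

**Step 4: Locality and probabilities.** A repairable component has diameter at most $4M\ell_*$. So the new state at $j$ is determined by the columns within distance $5M\ell_*\le R_{k+1}$. All rules commute with translations by multiples of $\ell_*$. This proves (I1), and (I2) follows from the bounds above.

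Suppose that $j$ is bad at level $k+1$. Then within distance $R^p$ of $j$ there is an irregular block, or a vertex with $v_i>R$, or a set of $M+1$ old bad vertices at mutual distances greater than $2R$. To obtain this set when the covering condition fails, start from $j$. Repeatedly choose a vertex of its component that is not yet within $2R$ of a chosen vertex, but is linked to one that is.

The labels of these $M+1$ vertices depend on disjoint sets of columns. Also $\mathbb P(v_i>R)\le e^{-cR}$ for all $n$. By Lemma B.2(i),

$$
\mathbb P(j\text{ is bad})\le CR^{3p}e^{-cR^{1/4}}+\big(27R^{3p}R^{-M/2}\big)^{M+1}\le R^{-pM}=R_{k+1}^{-M}.
$$

A vertex joins an island only if an old bad vertex lies within $R^{18}$ of it. This has probability at most $CR^{54-M}\le R^{-1}$. Thus (I4) holds, and the induction is complete.

**Step 5: The whole torus.** Stop at the last level with $R=R_k\le\sqrt N$, so that $R>N^{1/(2p)}$. The probability that any vertex is bad is at most $N^3R^{-8p}\le1/N$. By (I4) and Lemma B.2(ii), with probability tending to one, at most $\epsilon d/4$ vertices lie in cells that are not singletons.

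Apply Step 1 once more, with the whole torus as the only block. It is regular with probability tending to one. The final multiplier satisfies $\lambda\ge\theta^2/2$, and for large $N$,

$$
s_U\ge\gamma\ \text{ and }\ |U|\le N^{1/50}\ \text{ for every cell},\qquad\sum_U|q_U|\le R^{3/8}N^{3/2}\le\omega .
$$

Let $Z=\sum_Ue_U^-$. Let $E^\pm$ have type $\pm$ at every cell and be optimal inside each cell. These graphs have the required sizes, because singletons have full degree in $E^+$ and degree zero in $E^-$. They satisfy $\mathcal P_\lambda(E^\pm)\le Z+\omega$.

For any $E$, let $A^+$, $A^-$ and $A^0$ be the unions of the cells where $E$ has type $+$, has type $-$, and is mixed. Then $\partial A^+\subset A^0$, and

$$
\mathcal P_\lambda(E)\ge Z-\omega+\gamma N^{-1/50}|A^0|.
$$

If $E$ is intermediate, then either $|A^0|\ge\epsilon d/4$ or both $|A^\pm|\ge\epsilon d/2$. By (B.2), the last term is then at least $\gamma\iota_\epsilon N^{2-1/50}\ge3\omega$ for large $N$. This proves (3.5). □
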